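# Diminishing returns for periodically interacting annealing processes

Claude

*Autonomous unpublished manuscript*

**Summary.** We study $p$ generalized simulated annealing searches on a finite set, with finite critical exponent $\alpha$. The searches form a chain, and every $r$ steps each of them adopts the state of its predecessor unless its own state is strictly better. For the best cooling schedule and the worst starting point, we prove that the failure probability has an exact exponent $\alpha_p$ and that $\alpha_p$ is concave in $p$, whatever the number of global minima. We characterize the finite sequences $(\alpha_1,\dots,\alpha_n)$ that can occur. When the global minimum is unique, we also obtain an explicit bound that sharpens Trouvé's inequality $\alpha_p\le p\alpha$.

*Mathematics Subject Classification:* 60F10, 60J10, 90C15

## 1 Introduction

Generalized simulated annealing is built from irreducible Markov kernels $Q_\beta$ on a finite set $E$, indexed by the inverse temperature $\beta>0$. They satisfy

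$$\kappa^{-1}e^{-\beta V(i,j)}\le Q_\beta(i,j)\le \kappa e^{-\beta V(i,j)}\tag{1}$$

for a constant $\kappa\ge1$ and a cost $V:E^2\to[0,\infty]$. Up to bounded factors, the invariant probability $\mu_\beta$ equals $e^{-\beta W}$, where $W\ge0$ is the virtual energy [7, Ch. 6, Lemma 3.1]. The aim is to reach $F=\{W=0\}$.

The communication altitude $A(i,j)$ is the minimum of $\max_k (W(g_k)+V(g_k,g_{k+1}))$ over paths $g$ from $i$ to $j$, with $A(i,i)=W(i)$. Depths and the critical exponent are defined by

$$H(i)=\min_{j:\,W(j)<W(i)}A(i,j)-W(i),\qquad \alpha=\min_{b\notin F}\frac{W(b)}{H(b)}.\tag{2}$$

We assume throughout that $\alpha<\infty$. A cooling schedule is a sequence $\beta_1\le\dots\le\beta_N$. With the best schedule and the worst starting point, a single search ends outside $F$ with probability $N^{-\alpha+o(1)}$ [3, 4, 6, 10]. Hence $p$ independent searches all fail with probability $N^{-p\alpha+o(1)}$.

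Azencott and Graffigne [2], following Aarts and van Laarhoven [1], considered the following interaction with period $r\ge1$. At time $n$, processor $k$ makes $r$ steps of $Q_{\beta_n}$ from $Z^k_{n-1}$ and obtains a *proposal* $Y^k_n$. Then $Z_n^1=Y_n^1$ and, for $k\ge2$,

$$Z_n^k=\begin{cases}Z_n^{k-1}&\text{if }W(Y_n^k)\ge W(Z_n^{k-1}),\\ Y_n^k&\text{otherwise.}\end{cases}\tag{3}$$

The last processor holds the best state, so the quantity of interest is

$$\mathcal P_p(N)=\inf_{\beta_1\le\dots\le\beta_N}\ \max_{x\in E^p}P_x(Z_N^p\notin F).$$

It was conjectured in [2] that this interaction cannot beat independent searches. Trouvé [9] proved a lower bound $KN^{-\alpha_{int}}$ with $\alpha\le\alpha_{int}\le p\alpha$, assuming that $|F|=1$ and that $Q_\beta$ is a ratio of sums of exponentials of $\beta$. He left open the case of several minima and did not determine the true exponent. We know of no later published result on this scheme. Work on parallel trials within a single search, such as [8], concerns a different mechanism.

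We use neither of Trouvé's two assumptions. We show that $\mathcal P_p(N)=N^{-\alpha_p+o(1)}$, where $\alpha_p$ is given by a variational formula, and that

$$\alpha=\alpha_1\ \ge\ \alpha_2-\alpha_1\ \ge\ \alpha_3-\alpha_2\ \ge\ \cdots\ \ge\ 0.\tag{4}$$

Thus each new processor contributes no more than the previous one, and $\alpha_p\le p\alpha$ follows by summation. If $\alpha>1$, all the increments are positive. Conversely, every finite sequence obeying these constraints is produced by some Metropolis algorithm, possibly with several global minima. For $|F|=1$ we also bound the increments explicitly.

The energy landscape of the interacting system is hard to describe, and its failure set is not a level set of its virtual energy. We therefore work with the exponential cost of reaching one state from another within time $e^{\beta h}$. Concavity comes from duplicating the last processor. The difficulty is that the duplicate may be overwritten while it imitates the original, and we control this by a continuous induction on $h$.

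Section 2 develops the costs, and Section 3 expresses optimal exponents in terms of them. Section 4 states and proves the main results.

## 2 Hitting costs for generalized simulated annealing

In this section and in Section 3.1, $\mathcal Q_\beta$ is any family of Markov kernels on a finite set $\mathcal E$ that satisfies (1) with a cost $\mathcal V$. It need not be irreducible. We denote the chain by $X$, hitting times by $\tau$, and return times by $\tau^+$. Constants implied by $\lesssim$ and $\asymp$ do not depend on $\beta$, the schedule or $N$. A probability is *negligible* if it is $O(\exp(-e^{c\beta}))$ for some $c>0$.

Analysis by successive time scales goes back to Freidlin and Wentzell [7] and Tsitsiklis [11]. We prove the particular statements that we need.

### 2.1 Constant temperature

For $h\ge0$ put $\lambda=e^{-\beta h}$. Let $\zeta_h$ be independent of $X$, with $P(\zeta_h\ge n)=(1+\lambda)^{-n}$, and set

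$$G_h(x,y)=P_x(X_{\zeta_h}=y)=\lambda(\lambda+I-\mathcal Q_\beta)^{-1}(x,y).$$

The matrix-forest theorem [5, Theorem 3′] states that, for a generator $\mathcal L$ with non-negative jump rates and for $\lambda>0$,

$$\lambda(\lambda-\mathcal L)^{-1}(x,y)=\sum_{\phi:\,x\to y}\lambda^{|\phi|}w(\phi)\Big/\sum_\phi\lambda^{|\phi|}w(\phi).\tag{5}$$

Here $\phi$ runs over spanning forests oriented towards their roots, $|\phi|$ is the number of trees, and $w(\phi)$ is the product of the rates. The condition $x\to y$ means that the tree containing $x$ has root $y$. It follows that, uniformly in $h$,

$$G_h(x,y)\asymp e^{-\beta c_h(x,y)},\qquad P_x(\tau_y\le\zeta_h)=\frac{G_h(x,y)}{G_h(y,y)}\asymp e^{-\beta d_h(x,y)},\tag{6}$$

where $d_h(x,y)=c_h(x,y)-c_h(y,y)$. These costs are infinite if $y$ is not accessible from $x$. Otherwise they are piecewise affine in $h$, with finitely many pieces, and $|\mathcal E|$-Lipschitz.

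The cost $d_h$ is non-increasing in $h$. By the Markov property, both $c_h$ and $d_h$ satisfy the triangle inequality. By loop erasure, $d_0(x,y)$ is the least total $\mathcal V$-cost of a path from $x$ to $y$. If $\mu$ is a positive invariant measure, time reversal gives

$$G_h(x,y)\le G_h(x,x)\,\mu(y)/\mu(x).\tag{7}$$

Since $1/G_h(x,x)=E_x\sum_{n<\tau_x^+}(1+\lambda)^{-n}$, the function $c_h(x,x)$ is non-decreasing in $h$ and vanishes at $h=0$.

**Definition 1.** The *depth* of $x$ is $H(x)=\sup\{h:c_h(x,x)=0\}$. We call $x$ *$h$-stable* if $H(x)>h$. Its *valley* is then $B_h(x)=\{z:d_h(x,z)=0\}$.

Lemma 3 will show that this agrees with (2). Below, "small $\Delta$" means every sufficiently small $\Delta>0$.

**Lemma 1.** *Fix $h\ge0$.*

*(i) For every $x$ there is an $h$-stable $y$ with $c_h(x,y)=0$. If $x$ is $h$-stable and $z\in B_h(x)$, then $d_h(z,x)=0$, and hence $d_h(z,\cdot)=d_h(x,\cdot)$.*

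*(ii) If $c_h(z,y)=0<d_h(y,z)$, then $c_{h+\Delta}(z,z)\ge c_h(z,z)+\Delta$ for small $\Delta$.*

*(iii) If $h<h'\le H(x)$, then $d_{h'}(x,y)\le(d_h(x,y)-(h'-h))^+$ for all $y$.*

*(iv) For small $\Delta$ and all $x,y$, there are $m\ge0$ and $h$-stable states $z_1,\dots,z_m$ such that, with $z_{m+1}=y$, every $d_h(z_i,z_{i+1})$ is positive and*

$$d_{h+\Delta}(x,y)\ge d_h(x,z_1)+\sum_{i=1}^m\big(d_h(z_i,z_{i+1})-\Delta\big).$$

*Proof.* Write $G=G_h$, $G'=G_{h+\Delta}$ and $\theta=e^{-\beta\Delta}$. The variable $\zeta_{h+\Delta}$ is distributed as a sum of independent copies of $\zeta_h$, stopped after each term with probability $\theta$. Thus

$$G'=\theta G+(1-\theta)GG'=\theta G+(1-\theta)G'G.\tag{8}$$

Let $\hat X$ be the chain with kernel $G$, killed after each step with probability $\theta$. Take $\Delta$ smaller than all positive values of $c_h$.

(ii) Since $G'(w,z)\le G'(z,z)$ for all $w$, (8) gives

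$$G(z,y)\,\big(G'(z,z)-G'(y,z)\big)\le\theta G(z,z).$$

Here $G(z,y)\asymp1$, and $G'(y,z)/G'(z,z)\to0$ for small $\Delta$. Hence $G'(z,z)\lesssim\theta G(z,z)$.

(i) The relation $c_h(x,y)=0$ is transitive, and every state has a successor. We show that the states of its closed classes are exactly the $h$-stable states.

Started in a closed class, $\hat X$ stays there until it is killed, with probability tending to 1. Each of its steps reaches any prescribed point of the class with probability $\gtrsim1$. So $G'(x,x)\gtrsim1$ for every $x$ in the class. If $x$ lies in no closed class, then $c_h(x,y)=0<c_h(y,x)$ for some $y$. Either $c_h(x,x)>0$ or (ii) applies, and in both cases $H(x)\le h$.

Finally, let $x$ be stable and $z\in B_h(x)$. Choose $w$ with $c_h(z,w)=0$. Then $c_h(x,w)=0$, so $c_h(w,x)=0$ and $d_h(z,x)=0$.

(iii) For $y\ne x$ put $q=P_x(\tau_y\le\zeta_h,\ \tau_y<\tau_x^+)$. A union bound gives $P_x(\tau_y\le\zeta_h)\le(1+e^{\beta h})q$. At scale $h'$, an excursion from $x$ reaches $y$ with probability at least $q$. It is killed with probability at most $P(\zeta_{h'}=0)/G_{h'}(x,x)\lesssim e^{-\beta h'}$. Therefore $P_x(\tau_y\le\zeta_{h'})\gtrsim\min(1,qe^{\beta h'})$.

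(iv) Let $Y=\{w:d_h(w,y)=0\}$. We may assume $x\notin Y$. Then $P_x(\tau_y\le\zeta_{h+\Delta})$ is at most

$$\sum_{w\notin Y}E_x[\text{number of visits of }\hat X\text{ to }w\text{ before it enters }Y]\;P_w(\tau_Y\le\zeta_h).$$

The last factor is $\lesssim e^{-\beta d_h(w,y)}$. Partition $\mathcal E$ into blocks, namely the closed classes and the remaining singletons. The expected number of visits of $\hat X$ to a closed class is at most $1/\theta$. For another block it is $O(1)$, because with probability $\gtrsim1$ the next step enters a closed class and $\hat X$ stays there.

Decompose the path at its successive last exits from blocks. This gives a finite sum over sequences of distinct blocks outside $Y$. Each term is a product of entries of $G$, with an extra factor $1/\theta$ for each closed class. Choose $z_i$ in the $i$-th closed class of a dominant term and apply the triangle inequality. □

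### 2.2 Decreasing temperature

**Lemma 2.** *Consider the chain run with a schedule $\beta_1\le\dots\le\beta_n$.*

*(i) Let $0\le h'<h\le H(y)$, and suppose that $B_t(y)=B$ for all $t\in[h',h)$. From any point of $B$, the probability of leaving $B$ is $\lesssim\sum_i e^{-\beta_ih}+e^{-\beta_1(h-h')}$.*

*(ii) Let $h,\varepsilon>0$, $D\subset\mathcal E$ and $d=\max_{x\in D}d_h(x,y)<\infty$. There are $k_0$ and $c>0$ with the following property. If all $\beta_i$ lie in $[k_0,\beta^*]$ and $\sum_ie^{-\beta_ih}\ge\varepsilon$, then there is a deterministic time $s<n$ such that*

$$P(y\text{ is visited during }[s,n]\mid X_s=x)\ge ce^{-\beta^*d}\qquad(x\in D).$$

*Proof.* Let *window $k$* be the set of steps with $k\le\beta_i<k+1$, and let $n_k$ be its size. In this window the jump rates have the form $a_{xz}e^{-k\mathcal V(x,z)}$, with $a$ in a fixed box $[1/\kappa',\kappa']^{\mathcal E\times\mathcal E}$. Let $\mathcal L^a$ be the corresponding generator. Let $u^a_\lambda$ solve $\mathcal L^au=\lambda u$ off $y$, with $u(y)=1$. Denote by $\underline u_\lambda$ and $\overline u_\lambda$ its minimum and maximum over $a$.

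The rows of $a$ can be chosen separately. As usual in discounted dynamic programming, it follows that, off $y$ and for every $a$,

$$\mathcal L^a\underline u_\lambda\ge\lambda\underline u_\lambda,\qquad \mathcal L^a\overline u_\lambda\le\lambda\overline u_\lambda.$$

Indeed, take $a$ minimizing $\sum_xu^a_\lambda(x)$. If another choice of a row violated the first inequality for this function, substituting that row would decrease the function, by the maximum principle. So it satisfies the inequality for all $a$, and it equals $\underline u_\lambda$ by the maximum principle again. The second inequality is symmetric.

Within the window and up to $\tau_y$, the process $(1+\lambda)^{-i}\underline u_\lambda(X_i)$ is therefore a submartingale, and $(1+\lambda)^{-i}\overline u_\lambda(X_i)$ is a supermartingale. By (5), for $\lambda=e^{-kt}$ and $C\ge1$,

$$\overline u_\lambda(x)\lesssim e^{-kd_t(x,y)},\qquad \underline u_{C\lambda}(x)\gtrsim C^{-|\mathcal E|}e^{-kd_t(x,y)}.$$

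Consequently, for $l$ steps within window $k$,

$$P_x(\tau_y\le l)\lesssim e^{-kd_t(x,y)}\ \text{ if }l\le e^{kt},\qquad P_x(\tau_y\le l)\gtrsim e^{-kd_t(x,y)}\ \text{ if }l=e^{kt}\ge l_0,\tag{9}$$

where $l_0$ is a constant. The first bound comes from the supermartingale. For the second, the two processes together give, for $l\ge C$,

$$\underline u_{C/l}(x)\le P_x(\tau_y\le l)+2^{-C}e\,\overline u_{1/l}(x),$$

and we fix $C$ large.

(i) By Lemma 1(i) and (iii), $d_t(z,w)\ge h-t$ whenever $z\in B$, $w\notin B$ and $h'\le t<h$. By (9), the probability of leaving $B$ during window $k$ is $\lesssim\max(n_k,e^{kh'})e^{-kh}$. Sum over $k$.

(ii) Suppose first that $d>0$. For large $k_0$, the windows with $n_k<l_0$ contribute at most $\varepsilon/2$ to $\sum_i e^{-\beta_ih}$. So some window has $n_k\ge l_0$ and $n_ke^{-kh}\gtrsim(1+\beta^*-k)^{-2}$. Let $s$ be its beginning. By (9) and the Lipschitz property, $y$ is reached during this window with probability

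$$\gtrsim e^{-kd}(1+\beta^*-k)^{-2|\mathcal E|}\gtrsim e^{-\beta^*d}.$$

Suppose now that $d=0$, and take $s=0$. In window $k$ use $u_k=\underline u_{Ce^{-kh}}$. By (5), $u^a_{Ce^{-kh}}(x)$ is a bounded ratio of two sums of exponentials in $k$. It converges exponentially fast as $k\to\infty$, uniformly in $a$. Hence $\sum_k\|u_{k+1}-u_k\|_\infty<\infty$. Chaining the submartingales gives, for $x\in D$ and $Ce^{-k_0h}\le1$,

$$C^{-|\mathcal E|}\lesssim P_x(\tau_y\le n)+e^{-C\varepsilon/2}+\sum_{k\ge k_0}\|u_{k+1}-u_k\|_\infty .$$

Choose $C$ large and then $k_0$ large. □

## 3 From hitting costs to convergence exponents

### 3.1 The exponent of a set of states

**Definition 2.** A *scenario* consists of scales $h_1>\dots>h_m>0$ and states $y_0,\dots,y_m$ with $H(y_0)=\infty$ and $H(y_j)\ge h_j$. It *ends* at $y_m$, and its *cost* is

$$\sum_{j=1}^m d_{h_j}(y_{j-1},y_j)/h_j.\tag{10}$$

The next proof adapts to a general set the freezing times and piecewise constant schedules that [3, 6, 10] use for level sets.

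**Proposition 1.** *Let $\Gamma\subset\mathcal E$ be such that each valley $B_0(y)$ is contained in $\Gamma$ or disjoint from it. Suppose that some scenario of finite cost ends in $\Gamma$. Then such scenarios have a least cost $J$, and for some $K>0$,*

$$KN^{-J}\le\inf_{\beta_1\le\dots\le\beta_N}\max_xP_x(X_N\in\Gamma)\le N^{-J+o(1)}.$$

*Suppose moreover that only one state has infinite depth. Let $x^*$ be accessible from that state and have the largest finite depth $H^*>0$, and suppose that $B_t(x^*)\subset\Gamma$ for $t<H^*$. Then $P_{x^*}(X_N\in\Gamma)\ge KN^{-J}$ for every schedule.*

*Proof. Lower bound.* Fix any scenario of finite cost $J'$ ending in $\Gamma$. By inserting scales and repeating states, we may assume that its scales include all finite positive depths and all positive $h$ at which the zero set of $d_h$ changes. Put $h_{m+1}=0$ and $D_j=B_{h_{j+1}}(y_j)$. By Lemma 1(i) and (iii), $D_0$ is a closed communicating class, and it contains every $y_j$.

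Fix $\varepsilon$ small and then $k_0$ large. Given a schedule, let $t_0$ be the number of steps with $\beta_n<k_0$. Put

$$t_j=\min\Big\{t\ge t_0:\sum_{n>t}e^{-\beta_nh_j}\le\varepsilon\Big\}\quad(1\le j\le m),\qquad t_{m+1}=N.$$

These times are non-decreasing. By Lemma 2(i), a chain that is in $D_j$ at a time $\ge t_j$ stays there until time $N$ with probability at least $1/2$.

Let $j_0\le m$ be the largest index with $t_{j_0}=t_0$, and start from $y_{j_0}$. With probability $\gtrsim1$ the chain is in $B_0(y_{j_0})\subset D_{j_0}$ at time $t_0$. To see this, note that all allowed moves have probability $\gtrsim1$ before $t_0$. During the last $\min(t_0,|\mathcal E|)$ of these steps, the chain can go to $y_{j_0}$ and then make only moves of cost zero.

Let $j>j_0$. For large $k_0$ we have

$$\sum_{n>t_j}e^{-\beta_nh_j}\ge3\varepsilon/4,\qquad\sum_{n>t_{j+1}}e^{-\beta_nh_j}\le\varepsilon/4.$$

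The terms with $\beta_n>h_j^{-1}\log(4N/\varepsilon)$ contribute at most $\varepsilon/4$. So Lemma 2(ii) applies with $D=D_{j-1}$ and $y=y_j$. It provides $s_j\in[t_j,t_{j+1})$ such that, from $D_{j-1}$ at time $s_j$, the chain reaches $y_j$ by time $t_{j+1}$ with probability

$$\gtrsim N^{-d_{h_j}(y_{j-1},y_j)/h_j}.$$

It then stays in $D_j$ until $s_{j+1}$ (or until $N$, if $j=m$) with probability at least $1/2$. Since $D_m\subset\Gamma$, multiplying these bounds gives $P_{y_{j_0}}(X_N\in\Gamma)\gtrsim N^{-J'}$.

For the last assertion let $h_i=H^*$. Then $y_{i-1}=y_0$, and $d_{h_i}(\cdot,y_0)=0$ by Lemma 1(i). If $t_i=t_0$, the argument above shows that the chain started at $x^*$ ends in $B_{h_{i+1}}(x^*)\subset\Gamma$ with probability $\gtrsim1$. If $t_i>t_0$, begin the argument at step $i$ with $D=\mathcal E$. The starting point is then irrelevant.

*Upper bound.* Fix one list $h_1>\dots>h_m>h_{m+1}=0$ as above. Divide the time into $m+1$ nearly equal phases, and use $\beta=\log N/(h_j+\varepsilon)$ in phase $j$. By Lemma 1(i), the chain visits an $h_j$-stable state during phase $j$, except with negligible probability. Call the first such state $y_{j-1}$. Then $H(y_0)=\infty$ and $H(y_j)\ge h_j$.

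Apply (6) on both sides of each change of phase, and use the monotonicity of $d_h$ and the triangle inequality. The probability of a given sequence $y_0,\dots,y_m$ together with $X_N\in\Gamma$ is $\lesssim N^{-I}$, where

$$I=\sum_{j=1}^m\frac{d_{h_j+\varepsilon}(y_{j-1},y_j)}{h_j+\varepsilon}+\min_{w\in\Gamma}\frac{d_\varepsilon(y_m,w)}{\varepsilon}.$$

As $\varepsilon\to0$, this tends to (10) if $y_m\in\Gamma$, and to infinity otherwise. So the upper bound holds with $J$ equal to the least cost for this list of scales. The lower bound shows that no scenario costs less. □

### 3.2 Back to the energy landscape

We now take $\mathcal Q_\beta=Q_\beta^r$, and denote its cost and altitude by $V_r$ and $A_r$. It leaves $\mu_\beta$ invariant, so

$$P_x(X_n=v)\lesssim e^{-\beta(W(v)-W(x))},\qquad W(v')\le W(v)+V_r(v,v').\tag{11}$$

This kernel may be reducible. However, each of its communicating classes is closed and has mass at least $1/r$, so it meets $F$.

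**Lemma 3.** *A state $x$ is $h$-stable if and only if $W\ge W(x)$ on $C=\{v:A_r(x,v)\le W(x)+h\}$. In that case $B_h(x)=C$. For every $r$, the depth of $x$ is given by (2).*

*Proof.* If $v\in C$ and $v'\notin C$, then $W(v)+V_r(v,v')>W(x)+h$. By (11), for small $\varepsilon$ the chain stays in $C$ until $\zeta_{h+\varepsilon}$ with probability tending to 1. Thus $d_h(x,\cdot)>0$ off $C$. If $W\ge W(x)$ on $C$, then (7) gives $G_{h+\varepsilon}(x,x)\gtrsim1$, and $x$ is stable.

Conversely, let $x$ be stable and $v\in B_h(x)$. Then $G_h(v,x)\asymp1$ and $G_h(v,v)\asymp G_h(x,v)$. Applying (7) in both directions gives $G_h(x,v)\asymp\mu_\beta(v)/\mu_\beta(x)$. In particular $W(v)\ge W(x)$.

For $v'\notin B_h(x)$, the expected number of jumps $v\to v'$ before $\zeta_h$ is therefore of order $e^{\beta(h+W(x)-W(v)-V_r(v,v'))}$. It tends to zero, because each jump requires a new passage from $v$ to $v'$ and $d_h(v,v')>0$. Hence $C\subset B_h(x)$.

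For $r=1$ this identifies the depth with (2). The sums $\sum_{n<M}Q_\beta^n(x,x)$ and $\sum_{n<M}Q_\beta^{rn}(x,x)$ are within a factor $r$ of each other, by the Markov property at the first visit to $x$ in each block of $M$ steps or in each residue class modulo $r$. For $M\asymp e^{\beta h}$ they have the order of $MG_h(x,x)$ for the respective kernels. So the depth does not depend on $r$. □

**Lemma 4.** *Let $b$ attain the minimum in (2), and put $h=H(b)$. Every $h$-stable $z$ with $W(z)\le W(b)$ lies in $F$. Moreover $d_h(f,b)=W(b)$ for some $f\in F$.*

*Proof.* The first claim follows from the minimality of $W(b)/H(b)$.

Let $S$ be the set of $h$-stable states. The measure $\mu_\beta$ is invariant for $G_h$. So $\mu_\beta(b)$ is the sum over $z\in S$ of $\mu_\beta(z)$ times the expected number of visits to $b$ made by the $G_h$-chain from $z$ before it returns to $S$. The last-exit decomposition of Lemma 1(iv), now involving no closed class, bounds this number by a constant times $e^{-\beta d_h(z,b)}$. Thus $W(z)+d_h(z,b)\le W(b)$ for some $z\in S$, and this $z$ lies in $F$. Finally $d_h(z,b)=c_h(z,b)\ge W(b)$ by (7). □

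## 4 Periodically interacting multiple searches

The kernel $R_p$ of $Z=(Z^1,\dots,Z^p)$ satisfies (1) on $E^p$. We write $c_h,d_h,H,B_h$ for the corresponding objects on every space $E^p$; the arguments indicate which space is meant. For $i\in E$ put $\mathbf i=(i,\dots,i)$. Let

$$\Gamma_p=\{x\in E^p:x^p\notin F\},\qquad H^*=\max_{b\notin F}H(b)\in(0,\infty).$$

### 4.1 Main results

**Theorem 1.** *Assume (1), irreducibility and $\alpha<\infty$, and fix $r\ge1$. Let $\alpha_p$ be the least cost (10) of a scenario for $R_p$ that ends in $\Gamma_p$.*

*(i) For each $p$ there is $K>0$ such that*

$$KN^{-\alpha_p}\le\mathcal P_p(N)\le N^{-\alpha_p+o(1)}.$$

*If $|F|=1$, the lower bound holds for all schedules from one fixed starting point.*

*(ii) The exponents satisfy (4). If $\alpha>1$, then $\inf_p(\alpha_{p+1}-\alpha_p)>0$.*

*(iii) Suppose that $F=\{f\}$, and let $b$ attain the minimum in (2). Put $\Lambda=\min\{A_r(f,v):W(v)\ge W(b)\}$. Then*

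$$\alpha_p\le\alpha+(p-1)\Big(\frac{\Lambda}{H(b)}-1\Big)^+\le p\alpha .$$

**Theorem 2.** *Fix $r,n\ge1$, and let $a_0=0<a_1$. Suppose that the increments $a_p-a_{p-1}$, $1\le p\le n$, are non-negative and non-increasing, and that they are all positive if $a_1>1$. Then there is a Metropolis algorithm on a finite tree, possibly with several global minima, such that $\alpha_p=a_p$ for $1\le p\le n$.*

*Remark 1.* Parts (i) and (ii) of Theorem 1 contain the main theorem of [9]. For part (iii), let $\eta$ be the largest finite value of $V_r$. Following a path from $f$ until it first reaches the level $W(b)$ shows that $\Lambda<W(b)+\eta$. So if $|F|=1$ and $\eta\le H(b)$, then $\alpha_p<p\alpha$ for every $p\ge2$: interaction is strictly worse than independence. If $|F|=1$ and $\Lambda\le H(b)$, then $\alpha_p=\alpha$ for all $p$. This covers the example in [9, §4.5], where $\Lambda=2$ and $H(b)=3$.

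*Remark 2.* In [9] the schedule may depend on the starting point, which Theorem 1(i) allows when $|F|=1$. With several minima this changes the problem, even for $p=r=1$. Take a cycle $f\to b\to f'\to f$ with costs $w+h$, $h$, $w+h$ and holding at cost zero, so that $\alpha=w/h$. From $f$ or $f'$, freezing at once makes the failure probability arbitrarily small. From $b$, the choice $\beta=\log N/(h+\varepsilon)$ makes it $O(N^{-2(w-\varepsilon)/(h+\varepsilon)})$, since a return to $b$ needs two costly jumps. We therefore define $\mathcal P_p(N)$ with the worst starting point for each schedule.

We prove Theorem 1 in four steps, using the following conventions. Each processor generates its proposals by its own sequence of independent random maps of $E$. Iterating these maps without applying (3) gives a *free chain*, with kernel $Q_\beta^r$. A processor is *replaced* when the first case of (3) occurs. After one step the configuration is *ordered*: for each $k\ge2$, either $Z^k=Z^{k-1}$ or $W(Z^k)<W(Z^{k-1})$.

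For $x\in E^p$ write

$$x^-=(x^1,\dots,x^{p-1}),\qquad x^+=(x^1,\dots,x^p,x^p),$$

where $E^0$ is a single point. The first $p-1$ processors are autonomous, so

$$d_h(x^-,y^-)=\min_{u\in E}d_h(x,(y^-,u)),\qquad H(x^-)\ge H(x).\tag{12}$$

Finally, the cost of climbing from $u\in E$ to the level $L$ is

$$\rho_h(u,L)=\min\{d_h(u,v):W(v)\ge L\}.$$

### 4.2 Proof, Step 1: stable configurations

Call $x\in E^p$ *$h$-separated* if all its coordinates are $h$-stable and, for each $k\ge2$, either $x^k=x^{k-1}$ or $W<W(x^{k-1})$ on $B_h(x^k)$. Part (ii) of the next lemma extends the domination argument of [9, Lemma 6].

**Lemma 5.** *(i) A configuration is $h$-stable if and only if it is $h$-separated.*

*(ii) Let $x$ be $h$-separated and $\varepsilon>0$ small. Uniformly in $n\le e^{\beta(h+\varepsilon)}$, the following holds under $P_x$ with probability tending to 1: for all $k$, $Z^k$ stays in $B_h(x^k)$ up to time $n$, and $W(Z_n^k)=W(x^k)$.*

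*(iii) Let $x$ be $h$-separated and $W(u)<W(x^p)$. Then $d_h((x,u),x^+)\le\rho_h(u,W(x^p))$. This also holds for $h=H(x)$ when $0<H(x)<\infty$.*

*Proof.* (ii) Call $j$ a *head* if $j=1$ or $x^j\ne x^{j-1}$. Let $X^j$ be its free chain from $x^j$. Let $\sigma$ be the first time at which some proposal $Y^k$ lies outside $B_h(x^k)$. Before $\sigma$, no head is replaced and each $Z^k$ stays in $B_h(x^k)$. If $j$ is the last head with $j\le k$, then $W(Z_n^k)\le W(X_n^j)$ for $n<\sigma$. By (11),

$$P_x(\sigma>n,\ Z_n^k=v)\lesssim e^{-\beta(W(v)-W(x^k))}.$$

By Lemma 3, $W(v)+V_r(v,v')\ge W(x^k)+h+2\varepsilon$ for every jump $v\to v'$ out of $B_h(x^k)$, if $\varepsilon$ is small. Hence $P_x(\sigma=n+1)\lesssim e^{-\beta(h+2\varepsilon)}$. These two bounds prove (ii).

*Separated implies stable.* Put $\zeta=\zeta_{h+\varepsilon/2}$, so that $P_x(\sigma>\zeta)\to1$. Apply (7) to the product of the free chains of the heads. Each of them starts at a lowest point of its valley, so with probability $\gtrsim1$ they are all at their starting points at time $\zeta$. If also $\sigma>\zeta$, the ordering forces $Z_\zeta=x$.

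(iii) Put $L=W(x^p)$. Let $\tau$ be the first time at which the free chain of processor $p+1$, started at $u$, has energy at least $L$. This time is independent of the first $p$ processors.

Given $\tau=n\le e^{\beta(h+\varepsilon)}$, with probability tending to 1 we have $W(Z^p_t)\ge L$ for $t\le n$, $W(Z_n^p)=L$ and $Z_n\in B_h(x)$. Processor $p+1$ is then replaced for the first time at time $n$. The event $\zeta_h>e^{\beta(h+\varepsilon)}$ is negligible. So there is $z\in B_h(x)$ with $W(z^p)=L$ and

$$d_h((x,u),z^+)\le\rho_h(u,L).$$

By (12), $(z,v)\in B_h(x^+)$ for some $v$. Since $x^+$ is separated, (ii) gives $W(v)\ge L$, and the ordering gives $v=z^p$. Thus $d_h(z^+,x^+)=0$ by Lemma 1(i), which proves the bound.

*Stable implies separated.* We use induction on $p$, the case $p=1$ being trivial. Let $x=(y,u)$ be stable. Then $y$ is stable, hence separated. Since $x$ can be revisited, it is ordered. If $u=y^{p-1}$ we are done, so assume $W(u)<L=W(y^{p-1})$.

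If $\rho_h(u,L)=0$, then (iii) and Lemma 1(i) give $x\in B_h(y^+)$, contradicting (ii). Hence $\rho_h(u,L)>0$. For small $\varepsilon$, the last processor therefore follows its free chain until $\zeta_{h+\varepsilon}$ with probability tending to 1. It follows that $G_{h+\varepsilon}(u,u)\ge G_{h+\varepsilon}(x,x)-o(1)\gtrsim1$. So $u$ is stable, and $W<L$ on its valley.

The last sentence of (iii) now follows by continuity in $h$. □

In particular, for $h$-stable $x$,

$$H(x^+)=H(x)\le H(x^k),\qquad B_h(x)\subset\prod_kB_h(x^k).\tag{13}$$

The configurations of depth greater than $H^*$ are exactly the $\mathbf f$ with $f\in F$, and their depth is infinite. Deleting the initial terms of a scenario therefore lets us assume $h_1\le H^*$.

By Lemma 3, $W$ is constant on each valley $B_0(i)$, $i\in E$. So $\Gamma_p$ satisfies the condition on valleys in Proposition 1. Proposition 2 below will show that $\alpha_p$ is finite, and Theorem 1(i) then follows.

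When $|F|=1$, take $x^*=\mathbf b$ with $H(b)=H^*$. The kernel $Q_\beta^r$ is then irreducible, so $\mathbf b$ is reached from $\mathbf f$ when all processors make the same proposals. The valleys of $\mathbf b$ lie in $\Gamma_p$ by (13).

### 4.3 Proof, Step 2: concavity

For $x,z,y\in E^p$ put

$$\Sigma_h(x,z,y)=d_h(x^+,y^+)+d_h(x^-,z^-)+d_h(z^-,y^-).$$

**Proposition 2.** *For every $p\ge1$ and $h\ge0$,*

$$\Sigma_h(x,z,y)\le2d_h(x,z)+2d_h(z,y)\qquad\text{whenever }H(y)\ge h.\tag{$S_h$}$$

Only the case $z=x$ is used for the theorem, but the intermediate point is needed for the induction. We postpone the proof of the following lemma.

**Lemma 6.** *Assume $(S_h)$. Let $x,y$ be $h$-stable, with $0<\ell=d_h(x,y)<\infty$ and $d_h(x^+,y^+)=2\ell$. Then $d_{h+\Delta}(x^+,y^+)\le2\ell-2\Delta$ for small $\Delta$.*

*Proof (Proposition 2).* For processor $p$ to move from $x^p$ to $y^p$, its proposal must have energy at least $W(y^p)$. Such a proposal by processor $p+1$ is enough to send it to $y^p$ as well. Hence

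$$R_{p+1}(x^+,y^+)\,R_{p-1}(x^-,y^-)\ge R_p(x,y)^2.$$

Applying this along a cheapest path from $x$ to $y$ through $z$ gives $(S_0)$.

If $(S_t)$ holds for all $t<h$, then $(S_h)$ holds by continuity. It remains to deduce $(S_{h+\Delta})$ from $(S_h)$ for small $\Delta$.

We first claim that, if $u,w$ are $h$-stable and $0<\ell=d_h(u,v)+d_h(v,w)<\infty$, then for small $\Delta$,

$$\Sigma_{h+\Delta}(u,v,w)\le2\ell-2\Delta.\tag{14}$$

This is clear if $\Sigma_h(u,v,w)<2\ell$. Otherwise $D^++D^-=2\ell$, where

$$D^+=d_h(u^+,w^+),\qquad D^-=d_h(u^-,v^-)+d_h(v^-,w^-).$$

By (12), $D^-\le\ell\le D^+$. Both $u^+$ and $u^-$ are stable. By Lemma 1(iii), $D^+$ drops by at least $\Delta$ when $h$ becomes $h+\Delta$.

If $D^->0$, it also drops by at least $\Delta$. This is immediate when $d_h(u^-,v^-)>0$. Otherwise $v^-\in B_h(u^-)$, so $d_h(u^-,w^-)=D^-$ and

$$d_{h+\Delta}(v^-,w^-)\le d_{h+\Delta}(u^-,w^-)\le D^--\Delta.$$

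If $D^-=0$, then $D^+=2\ell$. Now $(S_h)$ gives $D^+\le2d_h(u,w)\le2\ell$, so Lemma 6 applies to $u,w$. This proves (14).

Let $H(y)\ge h+\Delta$. We may assume that $d_h(x,z)+d_h(z,y)<\infty$. Apply Lemma 1(iv) to $(x,z)$ and to $(z,y)$. This yields a sequence from $x$ to $y$ through $z$, with $m$ inserted $h$-stable states in all. Cut it at these states into $m+1$ pieces $(u_i,v_i,w_i)$, $0\le i\le m$. Here $v_i=z$ for the piece containing $z$, and $v_i=u_i$ for the others.

Put $\ell_i=d_h(u_i,v_i)+d_h(v_i,w_i)$. Then $\ell_i>0$ for $i\ge1$, and

$$d_{h+\Delta}(x,z)+d_{h+\Delta}(z,y)\ge\sum_i\ell_i-m\Delta.$$

The first piece has $\Sigma_{h+\Delta}\le\Sigma_h\le2\ell_0$, and the others satisfy (14). The triangle inequality gives $\Sigma_{h+\Delta}(x,z,y)\le2\sum_i\ell_i-2m\Delta$, as required. □

*Proof (Lemma 6).* We show that the last two processors can pay for the transition one after the other, so that each gains $\Delta$.

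Run $p+1$ processors from $x^+$. Write $Z$ for the first $p$ and $U$ for the last. Condition on the event that $Z$ hits $y$ by time $\zeta_h$, which has probability $\asymp e^{-\beta\ell}$. Let $\sigma\le\tau_y$ be the first exit time of $Z$ from $B_h(x)$. For fixed $\varepsilon>0$, the following hold with conditional probability tending to 1.

(a) Every state $(z,u)$ visited up to time $\tau_y$ satisfies $d_h(x^+,(z,u))=d_h(x,z)$ and $d_h(x,z)+d_h(z,y)=\ell$.

(b) $Z$ does not return to $B_h(x)$ between $\sigma$ and $\tau_y$.

(c) $\zeta_h\le e^{\beta(h+\varepsilon)}$.

For (a), visiting $(z,u)$ and then $y$ costs $d_h(x^+,(z,u))+d_h(z,y)$. This is at least $d_h(x,z)+d_h(z,y)\ge\ell$, and any excess makes the conditional probability tend to zero. For (b), leaving the valley has positive cost, and reaching $y$ after a return still costs $\ell$. The complement of (c) is negligible.

Put $L=W(y^p)$. We first prove that

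$$\rho_h(x^p,L)\le\ell.\tag{15}$$

For $z$ as in (a), $(S_h)$ and the equality $d_h(x^+,y^+)=2\ell$ give $d_h(x^-,z^-)=d_h(z^-,y^-)=0$. By Lemma 1(i), $z^-\in B_h(y^-)$. If $p\ge2$, it follows that $W(z^{p-1})\ge W(y^{p-1})\ge L$.

So processor $p$ is not replaced as long as its free chain from $x^p$ stays below the level $L$. For $p=1$ it is never replaced. Since it has energy $L$ at time $\tau_y$, the free chain reaches that level by time $\zeta_h$. This proves (15).

Next, on (a) and (b), $U$ is not replaced at any time in $[\sigma,\tau_y]$. Otherwise the system would visit some $z^+$ with $d_h(x,z)>0$, and (a) and $(S_h)$ would give

$$d_h(x^+,y^+)\le d_h(x^+,z^+)+d_h(z^+,y^+)\le d_h(x,z)+2d_h(z,y)<2\ell .$$

At time $\sigma-1$, (a) places the system in $B_h(x^+)$, so $U_{\sigma-1}\in B_h(x^p)$ by (13). From then until $\tau_y$, $U$ coincides with its free chain. Given $Z$ and $\zeta_h$, the time $\sigma$ is fixed, and the random maps driving this free chain are independent of $U_{\sigma-1}$. By (c), with $\varepsilon$ small, it stays in $B_h(x^p)$ with conditional probability tending to 1. Hence there is $u\in B_h(x^p)$ with

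$$W(u)<L,\qquad d_h(x^+,(y,u))\le\ell .$$

Lemma 1(iii) now gives $d_{h+\Delta}(x^+,(y,u))\le\ell-\Delta$. Lemma 5(iii), Lemma 1(i) and (iii), and (15) give

$$d_{h+\Delta}((y,u),y^+)\le\rho_{h+\Delta}(u,L)\le\rho_{h+\Delta}(x^p,L)\le\ell-\Delta.$$

Adding these two bounds ends the proof. □

We can now prove (4). For $p=1$, Lemma 4 gives a scenario of cost $\alpha$. Conversely, in any scenario ending outside $F$, consider the first $y_j\notin F$. By (7), its term in (10) is at least $W(y_j)/H(y_j)$. Hence $\alpha_1=\alpha$.

Let $(y_j)$ be an optimal scenario for $p$ processors. By (12) and (13), $(y_j^+)$ and $(y_j^-)$ are scenarios with the same scales. They end in $\Gamma_{p+1}$ and, if $p\ge2$, in $\Gamma_{p-1}$. With the convention $\alpha_0=0$, Proposition 2 gives

$$\alpha_{p+1}+\alpha_{p-1}\le2\alpha_p.$$

By induction, all $\alpha_p$ are finite. Finally $\alpha_{p+1}\ge\alpha_p$, because $W(Z_N^{p+1})\le W(Z_N^p)$.

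### 4.4 Proof, Step 3: a lower bound on the increments

For $f\in F$ put $\varphi_p(f)=\min_{y\in\Gamma_p}c_{H^*}(\mathbf f,y)$. Let $\delta=\max(\delta_1,\delta_2)$, where

$$\delta_1=\min_{b\notin F}(W(b)-H(b)),\qquad \delta_2=\min_{i\in F,\,j\notin F}V_r(i,j)-H^*.$$

**Proposition 3.** *A scenario from $\mathbf f$ to $\Gamma_p$ with $h_1\le H^*$ costs at least $\varphi_p(f)/H^*$. Moreover,*

$$\varphi_{p+1}(f)\ge\varphi_p(f)+\delta,\qquad \alpha_{p+1}-\alpha_p\ge\delta/H^*.$$

If $\alpha>1$ then $\delta_1>0$, so this completes the proof of Theorem 1(ii).

*Proof.* By (8) and the triangle inequality, $c_{H^*}(x,z)\le c_{H^*}(x,y)+c_h(y,z)$ for $h\le H^*$. Since $c_{h_j}(y_{j-1},y_j)=d_{h_j}(y_{j-1},y_j)$, the first assertion follows. The first two assertions give $\alpha_p\ge(p-1)\delta/H^*$, and the third then follows by concavity. It remains to prove the second.

We begin by showing that, for $z\in\Gamma_p$ and $h_0=W(z^p)-\delta_1\ge0$,

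$$P_z(\tau_{\Gamma_p^c}<\tau_z^+)\gtrsim e^{-\beta h_0}.\tag{16}$$

Let $\bar h$ be the least $h$ for which $d_h(z,\cdot)$ vanishes somewhere outside $\Gamma_p$. By Lemma 1(i), $\bar h\le H^*$. The expected number of visits to $z$ up to time $\zeta_h$ has order $e^{\beta\gamma(h)}$, where $\gamma(h)=h-c_h(z,z)\le h$.

For $h_0\le h<\bar h$, choose an $h$-stable $y$ with $c_h(z,y)=0$. Then $y\in\Gamma_p$, and

$$W(y^p)\ge H(y^p)+\delta_1>h+\delta_1\ge W(z^p).$$

So $z\notin B_h(y)$. By Lemma 1(ii), $\gamma$ is non-increasing on $[h_0,\bar h]$. In all cases, therefore, $\gamma(\bar h)\le h_0$. A union bound over the visits to $z$ gives

$$1\lesssim P_z(\tau_{\Gamma_p^c}\le\zeta_{\bar h})\lesssim e^{\beta h_0}P_z(\tau_{\Gamma_p^c}<\tau_z^+),$$

which is (16).

Now start from $\mathbf f$, put $\zeta=\zeta_{H^*}$, and fix $\varepsilon>0$. On $\{Z^p_\zeta\notin F\}$, let $g$ be the last time before $\zeta$ at which $Z^p\in F$. Outside a negligible event we have $\zeta\le e^{\beta(H^*+\varepsilon)}$. By (16) and a union bound over $g$, we may also assume that each $z\in\Gamma_p$ is visited at most $e^{\beta(W(z^p)-\delta_1+\varepsilon)}$ times during $(g,\zeta]$.

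Condition on $\zeta$ and on the first $p$ processors. We have $Z_g^{p+1}=Z_g^p\in F$. Let $X$ be the free chain of processor $p+1$ from time $g$. This processor can end outside $F$ only if $X_\zeta\notin F$, or if $W(X_n)\ge W(Z_n^p)$ for some $n\in(g,\zeta]$. By (11), the conditional probability of this is

$$\lesssim e^{-\beta\delta_1}+\sum_{g<n\le\zeta}e^{-\beta W(Z_n^p)}\lesssim e^{-\beta(\delta_1-\varepsilon)}.$$

It is also $\lesssim e^{-\beta(\delta_2-\varepsilon)}$, since $X$ must leave $F$. Up to a negligible term, we obtain

$$P_{\mathbf f}(Z_\zeta^{p+1}\notin F)\lesssim e^{-\beta(\delta-\varepsilon)}P_{\mathbf f}(Z_\zeta^p\notin F).$$

Let $\varepsilon\to0$. □

### 4.5 Proof, Step 4: a single global minimum

We prove Theorem 1(iii). Put $h=H(b)$ and $L=W(b)$. By Lemma 4, for $t\ge h$ the only $t$-stable state below the level $L$ is $f$. This has two consequences.

First, Lemma 1(i) gives $\rho_h(u,L)\le\rho_h(f,L)$ for every $u$.

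Second, $\rho_{t+\Delta}(f,L)\ge\rho_t(f,L)-\Delta$ for $t\ge h$ and small $\Delta$. Indeed, apply Lemma 1(iv) from $f$ to a state of energy at least $L$. Either $W(z_1)\ge L$, or $z_1=f$ and $W(z_2)\ge L$, and all later terms are non-negative. Since $\rho_\Lambda(f,L)=0$ by Lemma 3, we obtain $\rho_h(f,L)\le(\Lambda-h)^+$.

By Lemma 4 and (12), $d_h((f,f),(b,u))=W(b)$ for some $u$, where either $u=b$ or $W(u)<L$. Lemma 5(iii) then gives

$$d_h((f,f),(b,b))\le W(b)+(\Lambda-h)^+ .$$

Thus $\alpha_2-\alpha_1\le(\Lambda/h-1)^+$, and (4) extends this bound to all later increments.

Finally, Lemmas 4 and 1(iii) give $d_{h+W(b)}(f,b)=0$. Hence $\Lambda\le W(b)+h$, which is the second inequality in (iii). □

### 4.6 Examples and proof of Theorem 2

We use Metropolis chains on trees. Each neighbour is proposed with the same probability, chosen so that the holding probability is at least $1/2$. The minimum energy is zero, so $W$ is the given energy. Moreover $V_r\le V$ and $A_r=A$. All the examples have $H^*=1$.

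**Ladders.** Let $a>0$ and $0\le s\le a$, with $s>0$ if $a>1$. We construct a tree with $\alpha_p=a+(p-1)s$ for all $p$.

If $s\ge a-1$, take $m=1$ and $w_1=a$. Otherwise choose

$$\frac{as}{a-1}=w_1<\dots<w_m=a,\qquad w_{i+1}\le(1+1/a)w_i.$$

Put $w_0=0$ and $g_i=w_i/a$. The tree has wells $b_0,\dots,b_m$, with energies $w_0,\dots,w_m$. The wells $b_{i-1}$ and $b_i$ are joined through a vertex of energy $w_i+g_i$. Attach to $b_0$ a leaf of energy $g_1+s$, which lies in $[w_1,w_1+g_1]$. For $1\le i<m$, attach to $b_i$ a leaf of energy $w_{i+1}$.

For $i\ge1$ the well $b_i$ has depth $g_i$, and all vertices other than wells have depth zero. So $\alpha=a$. We have $\delta_2=s$ in the first case and $\delta_1=s$ in the second. By Proposition 3, all increments $\alpha_{p+1}-\alpha_p$ are at least $s$. By (4), it suffices to prove $\alpha_2\le a+s$.

We show by induction that, for two processors, $d_{g_i}(\mathbf b_0,\mathbf b_i)\le w_i+s$. Moving the first processor while the second holds gives

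$$d_0(\mathbf b_i,(b_{i+1},b_i))\le w_{i+1}+g_{i+1}-w_i.$$

The leaves give $\rho_{g_1}(b_0,w_1)\le s$ and $\rho_{g_i}(b_i,w_{i+1})=0$ for $1\le i<m$. Lemmas 1(iii) and 5(iii) now prove the case $i=1$. For $1\le i<m$ they also give

$$d_{g_i}(\mathbf b_i,\mathbf b_{i+1})\le w_{i+1}-w_i+g_{i+1}-g_i.$$

Add this to the induction hypothesis and apply Lemma 1(iii) at $\mathbf b_0$. The case $i=m$ gives $\alpha_2\le a+s$.

**Saturation.** Let $a>1$. Consider the path with vertices $e,f,o,b,v,f'$ and respective energies $1,0,a+1,1,2,0$. Here $H(b)=1$ and $\alpha=1$. We claim that $\alpha_p=\min(p,a)$.

By (4), $\alpha_p\le p$. By Lemma 1(iii), $d_1(\mathbf f,(b,f,\dots,f))\le a$. Each configuration $(b,\dots,b,f,\dots,f)$ containing a $b$ has depth 1. Its first $f$ becomes $b$ when that processor proposes $e$, a move of cost 1. Lemma 1(iii) gives $d_1(\mathbf f,\mathbf b)\le a$, so $\alpha_p\le a$.

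For the lower bound, start from $\mathbf f$ or $\mathbf f'$. By (11),

$$P(Z_n^k=i)\le P(W(Z_n^1)\ge W(i))\lesssim e^{-\beta W(i)}.$$

Hence the probability that some processor passes through $o$ while forming a proposal before $\zeta_1$ is $\lesssim e^{-\beta a}$.

A scenario ending in $\Gamma_p$ must end at $\mathbf b$. If it starts at $\mathbf f$ and has $h_1\le1$, it therefore costs at least $d_1(\mathbf f,\mathbf b)\ge a$.

From $\mathbf f'$, the system can be coupled with the system on $\{b,v,f'\}$ until a passage through $o$. The smaller system has $\varphi_1\ge1$ and $\delta_2=1$, so $\varphi_p\ge p$. For the whole path this gives $\varphi_p(f')\ge\min(p,a)$, and Proposition 3 proves the claim.

**Joining trees.** Let $E_1,\dots,E_n$ be trees of these two types. Join one vertex of each to a new vertex whose energy exceeds all the others by $M>1$. Depths of the old vertices and their valleys at scales below 1 are unchanged. By Lemma 5(i), so are the depths of configurations in $E_i^p$.

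For $h\le1$, a passage through the new vertex before $\zeta_h$ has probability $\lesssim e^{-\beta(M-1)}$. Thus $\min(d_h,M-1)$ is unchanged on $E_i^p$, and leaving $E_i^p$ costs at least $M-1$. The scenarios with $h_1\le1$ and cost less than $M-1$ are therefore exactly those of the separate trees. For large $M$, the joined tree satisfies

$$\alpha_p=\min_i\alpha_p(E_i)\qquad(1\le p\le n).$$

*Proof (Theorem 2).* For $1\le q\le n$ put $s_q=a_q-a_{q-1}$ and $\ell_q(p)=a_q+(p-q)s_q$. By concavity, $a_p=\min_q\ell_q(p)$ for $1\le p\le n$. Also $\ell_q(1)\ge a_1>0$ and $0\le s_q\le\ell_q(1)$.

Each $\ell_q$ is thus realized by a ladder, unless $s_q=0$ and $a_q>1$. In that case the hypothesis gives $a_1\le1$, so $a_p\le p$. We may then replace $\ell_q(p)$ by $\min(p,a_q)$ without changing the minimum, and use the saturation example. Joining these $n$ trees ends the proof. □

## 5 Conclusion

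For the interaction (3), successive processors improve the optimal exponent by non-increasing amounts, on every landscape satisfying (1) with $\alpha<\infty$. In particular, two processors decide whether the scheme can help at all: if $\alpha_2=\alpha$, then $\alpha_p=\alpha$ for every $p$. Theorem 2 shows that Theorem 1(ii) lists all the constraints on finitely many exponents.

Several questions remain. The formula for $\alpha_p$ involves costs on $E^p$, and we do not reduce it to a computation on $E$. Our upper bound on $\mathcal P_p(N)$ contains a factor $N^{o(1)}$, so it says nothing about multiplicative constants. We also do not know which sequences of exponents occur when the global minimum is required to be unique.

## References

1. E. H. L. Aarts, P. J. M. van Laarhoven. *Simulated Annealing: Theory and Applications.* Reidel, 1987.
2. R. Azencott, C. Graffigne. Parallel annealing by periodically interacting multiple searches: acceleration rates. In *Simulated Annealing: Parallelization Techniques*, 81–90. Wiley, 1992.
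3. O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.* 20:1109–1146, 1992.
4. O. Catoni. Simulated annealing algorithms and Markov chains with rare transitions. *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, 69–119, 1999.
5. P. Chebotarev, R. Agaev. Forest matrices around the Laplacian matrix. *Linear Algebra Appl.* 356:253–274, 2002. arXiv:math/0508178.
6. C. Cot, O. Catoni. Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms. *Ann. Appl. Probab.* 8:375–396, 1998.
7. M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems.* Springer, 1984.
8. B. H. Fukushima-Kimura, A. Sakai. Ground-state search MCMC methods incorporating parallel trials. arXiv:2612.44543, 2026.
9. A. Trouvé. Asymptotical behaviour of several interacting annealing processes. *Probab. Theory Relat. Fields* 102:123–143, 1995.
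10. A. Trouvé. Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 32:299–348, 1996.
11. J. N. Tsitsiklis. Markov chains with rare transitions and simulated annealing. *Math. Oper. Res.* 14:70–90, 1989.
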